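# How Harmless? The Exact Sample-Size Price of Learning Instruments without the Outcome in Linear IV Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identity-weighted estimator of Chen, Chen and Lewis (2020) learns an instrument without ever showing the outcome to the learner. We determine how much data any other method can save when the learner is not assumed to converge. The setting is a linear instrumental variable model with one treatment, no covariates, bounded conditional second moments and an overlap condition. Estimators are compared by worst-case asymptotic squared error over an arbitrary class of first stages.

Any vanishing risk that some estimator attains with $N$ observations is attained by a cross-fitted learned instrument with $(3^{1/3}+\epsilon)N$ observations, given enough folds and a suitable learner. An example with many weak instruments and a three-valued treatment shows that no instrument built without the outcome can improve the constant $3^{1/3}\approx1.442$. If endogeneity is at most $\rho$, the exact constant is $\max_{r\ge2}\{1+(r-1)\rho^2\}^{1/r}$. With two folds it is $2$. For binary treatments and unrestricted endogeneity it lies between $\sqrt2$ and $3^{1/3}$.

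## 1 Introduction

Most instrumental variable (IV) estimators divide the work in two. A first stage turns the raw instruments $W$ and the treatment $D$ into one constructed instrument, and the outcome $Y$ enters only afterwards. We call such estimators *outcome-blind*. Examples are two-stage least squares, jackknife IV, and IV with a lasso or random forest first stage.

Chen, Chen and Lewis (2020), henceforth CCL, justify this division for general learners. Their machine learning split-sample (MLSS) estimator is outcome-blind under identity weighting. It is efficient if the errors are homoskedastic, identification is strong and the learner is consistent for $\mathbb E[D\mid W]$. As they note, consistent learning can be impossible with many instruments, and their theorem then gives no optimality guarantee. This paper asks how much better one can do in that case.

The answer depends on the unit of comparison. At a fixed sample size, the best outcome-blind estimator can be worse than a competitor by an arbitrarily large factor. In terms of data, the loss is bounded. Under the moment and overlap conditions of Section 2, and for worst-case asymptotic squared error, about 44.2% more observations always suffice to close the gap, and no smaller increase always does.

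The constant has a simple source. Suppose the treatment of one unit can be predicted only by multiplying information from $r-1$ other units. Precision then grows like the $r$-th power of the sample size. Each relevant set of $r$ units enters the IV moment $r$ times, once with each member supplying the outcome. Endogeneity $\rho$ makes these terms correlated and inflates the variance by $1+(r-1)\rho^2$. A first stage that sees the outcome can remove the inflation. A blind one must offset it by enlarging the sample by a factor $c$ with $c^r=1+(r-1)\rho^2$. At $\rho=1$ this gives $c=r^{1/r}$, which is largest at $r=3$.

We prove that no blind instrument escapes this calculation, and that no class of first stages is worse. The second statement is an existence result: the learner is constructed from the competing estimator and need not be cheap to compute.

**Related Literature.** The benchmark for a learnable first stage is Chamberlain (1987). Recent work on learned instruments treats heterogeneous effects (Scheidegger, Guo and Bühlmann, 2025; Yu, 2026) and the choice among lasso first stages (Ma, Navjeevan and Salahub, 2026), under conditions that make the learner converge.

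The closest results concern many instruments. Under homoskedasticity, the many-instrument variance term is proportional to $1+\rho^2$ for jackknife IV and to $1-\rho^2$ for limited information maximum likelihood (LIML), which is not blind (Bekker, 1994; Chao et al., 2012; Hausman et al., 2012). That comparison of two particular estimators corresponds to $r=2$ above. Hahn (2002), Chioda and Jansson (2009), Anderson, Kunitomo and Matsushita (2010) and Kolesár (2018) study optimality under normal errors or within specified classes of procedures. Mikusheva and Sun (2022) find the threshold for consistency when the direction of the first stage is unrestricted. Our comparison ranges over all competitors, all blind instruments and all classes of first stages satisfying Assumption 1.

Several ingredients are borrowed. Klaassen (1987) extracts an estimate of the influence function from an asymptotically linear estimator. Vadhan (2017) and Kothari and Livni (2018) extract predictors from tests. We need an extraction of this kind that loses nothing in the leading constant. The damping of interactions by subsample averaging goes back to Hoeffding (1948); see also Buja and Stuetzle (2006). The competitor in our example subtracts a multiple of the structural residual from its first-stage labels. This is the idea behind LIML, and Navjeevan (2023) uses it with a multiple that depends on the instruments.

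## 2 Main theoretical results

The data are i.i.d. copies of $(Y,D,W)$, where $D$ is scalar and $W$ takes values in a standard Borel space. A *first stage* is a law $P$ for $(W,D)$, and $\mu(W)=\mathbb E[D\mid W]$. Fix $\rho\in(0,1]$. Let $\mathcal Q_\rho(P)$ contain all models with first stage $P$ in which $Y=\alpha+\tau D+U$, $|\tau|\le1$, and
$$
\mathbb E[U\mid W]=0,\qquad \mathbb E[U^2\mid W]\le1,\qquad \mathbb E\big[\mathbb E[U\mid W,D]^2\mid W\big]\le\rho^2 .
$$
The last condition bounds endogeneity and is vacuous when $\rho=1$.

A *design* is a sequence of sets $\mathcal F_N$ of first stages that satisfies the following assumption.

**Assumption 1.** There are $\lambda\in(0,1]$ and a probability measure $\nu$ on $\mathbb R$ such that, for all large $N$ and all $P\in\mathcal F_N$, almost surely:

1. (Moments) $\mathbb E[D^2\mid W]\le1$.
2. (Overlap) $P(D\in\cdot\mid W)\ge\lambda\nu(\cdot)$.

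For $D\in\{0,1\}$ it is enough that $P(D=0\mid W)\ge\lambda$. Nothing is assumed about smoothness, sparsity, dimension or instrument strength.

Let $V_N\to0$ be positive. A sequence of possibly randomized estimators *attains* $V_N$ if, for every finite $L$,
$$
\limsup_{N\to\infty}\ \sup_{P\in\mathcal F_N}\ \sup_{\mathcal Q_\rho(P)}\ \mathbb E\min\{(\hat\tau-\tau)^2/V_N,\ L\}\le1. \tag{1}
$$
Truncation is needed because IV estimators may lack moments. An undefined estimate incurs loss $L$.

An *outcome-blind* estimator based on $n$ observations has the form
$$
\hat\tau=\frac{\sum_{i=1}^n(\hat\upsilon_i-\bar\upsilon)Y_i}{\sum_{i=1}^n(\hat\upsilon_i-\bar\upsilon)D_i},\qquad \bar\upsilon=\frac1n\sum_{i=1}^n\hat\upsilon_i, \tag{2}
$$
where $(\hat\upsilon_i)_{i\le n}$ is any function of $(W_i,D_i)_{i\le n}$ and of independent randomness. The *$K$-fold MLSS estimator* is the special case with equal folds $S_1,\dots,S_K$ and $\hat\upsilon_i=\hat\upsilon^{(l)}(W_i)$ for $i\in S_l$, where $\hat\upsilon^{(l)}$ is learned from the pairs outside $S_l$.

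The *price* of a class of estimators is the infimum of the numbers $c>0$ with the following property. In every design, each $V_N$ that some estimator attains with $N$ observations is attained within the class with $n$ observations, where $n/N\to c$.

Write $q=(K-1)/K$ and $u=(K-2)/(K-1)$. With $r$ ranging over integers and $0^0=1$, define
$$
c^*(\rho)=\max_{r\ge2}\{1+(r-1)\rho^2\}^{1/r},\qquad
c_K(\rho)=\sup_{r\ge2}\big\{q^{1-r}[1+(r-1)\rho^2u^{r-2}]\big\}^{1/r}.
$$
Directly from these formulas, $c^*(1)=3^{1/3}$, $c_2(\rho)=2$, and $1/q\le c_K(\rho)\le c^*(\rho)/q$.

### 2.1 How much data suffices

**Theorem 1.** *Under Assumption 1, suppose some estimator attains $V_N$ with $N$ observations. Fix $K\ge2$ and $c>c_K(\rho)$, and let $n$ be a multiple of $K$ with $n/N\to c$. Then there is a learner whose $K$-fold MLSS estimator attains $V_N$ with $n$ observations.*

The proof uses Hoeffding's decomposition. Let $h$ be a symmetric square-integrable function of $p$ i.i.d. arguments, with values in a Hilbert space. Then $h=\sum_{T\subset[p]}h_{|T|}(x_T)$, where $h_k$ has mean zero in each of its $k$ arguments. Put $\mathcal E_k(h)=\binom pk\mathbb E\|h_k\|^2$, so that $\mathbb E\|h\|^2=\sum_k\mathcal E_k(h)$. The average $\mathbb U_nh$ of $h$ over all $p$-subsets of $n\ge p$ observations satisfies
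$$
\mathbb U_nh=\sum_k\frac{\binom pk}{\binom nk}\sum_{T\subset[n],\,|T|=k}h_k(x_T),\qquad
\mathbb E\|\mathbb U_nh\|^2\le\sum_k(p/n)^k\mathcal E_k(h). \tag{3}
$$

*Proof of Theorem 1.* Write $x_i=(W_i,D_i)$ and let $n'=qn$ be the training size, so that $n'/N\to qc>1$. All limits below are uniform over the models in (1).

Lemma 5 in the appendix turns the given estimator into a function $g(w;x_1,\dots,x_{N-1})$. This function is symmetric in the $x_i$ and does not depend on $P$. Viewed as $L^2(P_W)$-valued, it satisfies
$$
\sum_k\kappa^{-(k+1)}\mathcal E_k(g)\le N\bar V,\qquad \kappa=1+o(1),\quad \bar V=(1+o(1))V_N. \tag{4}
$$
Our learner is $\hat\upsilon=\mathbb U_{n'}g$. The lemma also shows that $\int\hat\upsilon\,dP_W\to0$ and $\int\hat\upsilon\mu\,dP_W\to1$ in mean square.

By (3) and (4), $\mathbb E\|\hat\upsilon\|^2\le\kappa N\bar V$ for large $N$. Since $|\mu|\le1$, it follows that $\liminf NV_N\ge1$. Given the training data, the fold averages of $\hat\upsilon_i$ and $\hat\upsilon_iD_i$ have variance at most $K\|\hat\upsilon\|^2/n=O_p(V_N)$. Hence $\bar\upsilon=o_p(1)$ and $n^{-1}\sum_i\hat\upsilon_iD_i=1+o_p(1)$. The sample mean of $U$ is $O_p(N^{-1/2})=O_p(\sqrt{V_N})$, so
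$$
\hat\tau-\tau=\frac{M+o_p(\sqrt{V_N})}{1+o_p(1)},\qquad M=\frac1n\sum_i\hat\upsilon_iU_i .
$$
The loss in (1) is bounded and Lipschitz in the normalized error. It therefore suffices to show that $\mathbb EM^2\le\bar V$ for large $N$.

Call $(i,T)$ admissible if $T$ avoids the fold of $i$. By (3),
$$
M=\frac1n\sum_k\frac{\binom{N-1}k}{\binom{n'}k}\sum_{(i,T)\text{ admissible},\ |T|=k}U_i\,g_k(W_i;x_T).
$$
Each summand has mean zero in every observation of $\{i\}\cup T$. Summands with different sets $\{i\}\cup T$ are thus orthogonal. Each has second moment at most $\mathbb E\|g_k\|^2$.

Consider two summands with the same set and $i\ne i'$. Conditioning on all the $x$'s replaces $U_iU_{i'}$ by $\mathbb E[U_i\mid x_i]\,\mathbb E[U_{i'}\mid x_{i'}]$. By Cauchy–Schwarz and the endogeneity bound, their covariance is at most $\rho^2\mathbb E\|g_k\|^2$.

There are $n\binom{n'}k$ admissible pairs with $|T|=k$. A pair $(i,T)$ shares its set with one further admissible pair for each element of $T$ that is alone in its fold. For $k\ge1$, the average number of such elements is
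$$
k\binom{n'-n/K}{k-1}\Big/\binom{n'-1}{k-1}\le k\,u_n^{k-1},\qquad u_n=\frac{u\,n'}{n'-1}.
$$
Reading $ku_n^{k-1}$ as zero at $k=0$, and using (4) and the definition of $c_K$ with $r=k+1$, we obtain
$$
\mathbb EM^2\le\frac1n\sum_k\Big(\frac N{qn}\Big)^k(1+\rho^2ku_n^{k-1})\,\mathcal E_k(g)
\le\bar V\sup_{k\ge0}\Big\{\frac{\kappa N}{n}\cdot\frac{n'}{n'-1}\cdot c_K(\rho)\Big\}^{k+1}.
$$
The expression in braces tends to $c_K(\rho)/c<1$. ∎

### 2.2 How much data is necessary

Fix $r\ge2$. Let $W$ be uniform on $rJ$ cells, which form $J$ known groups of size $r$. Set
$$
J=\lfloor N^{1/3}\rfloor,\quad m=\frac N{rJ},\quad \eta=J^{-1/(4r)},\quad s=\sqrt{\eta/m},\quad t=\sqrt{\eta^{r+1}/m}.
$$
Each cell has an unknown sign $\xi_w$. Write $w'\sim w$ if $w'$ is another cell in the group of $w$, and put $\chi_w=\prod_{w'\sim w}\xi_{w'}$.

The treatment takes values in $\{-1,0,1\}$. With $p_0(0)=1/2$ and $p_0(\pm1)=1/4$, let
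$$
P_\xi(D=d\mid W=w)=p_0(d)\{1+s\xi_w(2d^2-1)+2t\chi_wd\}.
$$
Writing $B=2D^2-1\in\{\pm1\}$, we have
$$
\mathbb E[B\mid W=w]=s\xi_w,\qquad \mu(w)=t\chi_w .
$$
The mean of the treatment in one cell is thus tied to its dispersion in the other cells of the group.

Let $\mathcal F_N$ consist of the $P_\xi$ with $|\mathbb ED|\le N^{-1/2}$. Assumption 1 holds with $\nu=\delta_0$ and $\lambda=1/4$. Precision will be measured in units of
$$
I=Nt^2\eta^{r-1}=r\sqrt J\to\infty .
$$

**Theorem 2.** *In this design, for every $r\ge2$ and $\rho\in(0,1]$:*

*(a) For every $\epsilon>0$, some estimator attains $(1+\epsilon)/I$ with $N$ observations.*

*(b) If an outcome-blind estimator attains $v/I$ with $n$ observations, where $n/N\to c>0$, then $vc^r\ge1+(r-1)\rho^2$.*

*(c) If that estimator is a $K$-fold MLSS estimator, then also $vc^r\ge q^{1-r}$.*

*Proof.* See the appendix. The main step shows that any blind estimator implicitly estimates the average product of the signs within a group, and inherits the error of that estimate. ∎

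Taking $c=1$ and $r$ large shows that the loss at equal sample sizes is unbounded for every $\rho>0$. In terms of data, the two theorems meet.

**Corollary 3.** *Over designs satisfying Assumption 1, the price of outcome-blind estimators is exactly $c^*(\rho)$. The price of two-fold MLSS is exactly $2$. The price of $K$-fold MLSS lies between $\max\{c^*(\rho),K/(K-1)\}$ and $c_K(\rho)$, and tends to $c^*(\rho)$ as $K\to\infty$.*

*Proof.* The upper bounds follow from Theorem 1, $c_2(\rho)=2$ and $c_K(\rho)\le c^*(\rho)/q$.

If $c<c^*(\rho)$, choose $r$ and $\epsilon$ with $(1+\epsilon)c^r<1+(r-1)\rho^2$, and apply (a) and (b) with $v=1+\epsilon$. If $c<1/q$, then $2c^r<q^{1-r}$ for large $r$, and we apply (a) and (c) with $v=2$. ∎

### 2.3 Binary treatment

The design above is built to be extreme. When $\rho=1$, an ordinary judge design comes within 2% of it.

Let $W$ be uniform on $J=\lfloor N^{1/3}\rfloor$ judges, and put $m=N/J$, $\eta=J^{-1/8}$ and $s=\sqrt{\eta/m}$. Let $D\in\{\pm1\}$ with $\mu(w)=s\xi_w$, where $\xi_w\in\{0,\pm\sqrt2\}$. Thus a judge is lenient, neutral or strict. Let $\mathcal F_N$ contain all such first stages with $|\mathbb ED|\le N^{-1/2}$ and $|J^{-1}\sum_w\xi_w^2-1|\le1/\log J$.

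**Theorem 4.** *In the judge design, parts (a) and (b) of Theorem 2 hold with $r=2$ and $I=J\eta^2$. Hence, over binary-treatment designs satisfying Assumption 1, the price of outcome-blind estimators lies between $\sqrt{1+\rho^2}$ and $c^*(\rho)$.*

*Proof.* The first claim is proved in the appendix. The second follows as in Corollary 3. ∎

## 3 Discussion

**Where the loss comes from.** Theorem 2(b) covers instruments that use the whole sample, including each unit's own treatment, so sample splitting is not the cause. The error law that produces the bound has constant conditional variance, so heteroskedasticity is not the cause either. The competitor in part (a) is itself a leave-out IV estimator. Its advantage comes from training on $B$ minus a cell-specific multiple of an estimated structural residual.

**First-stage fit as a guide.** CCL relate precision to out-of-sample $R^2$ through a calculation that holds the learned instrument fixed. That calculation accounts for the leading $1$ in the factor $1+\rho^2ku_n^{k-1}$ above. The remaining term appears when the same observations serve for both training and evaluation. Theorem 2 shows that a better blind learner cannot in general remove it. Theorem 1 limits its cost, which is small when endogeneity is mild: $c^*(\rho)\le1+\rho^2$, and $c^*(1/2)\approx1.15$.

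**The number of folds.** For a convergent learner, the number of folds has no first-order effect. Without convergence it does. When $\rho=1$, the price is $2$ with two folds, at most $1.59$ with five, and at most $1.48$ with twenty.

**What is not settled.** We have only brackets for $3\le K<\infty$ and for binary treatments. We do not treat covariates. Criterion (1) takes the worst case over error laws, so it gives no credit for adapting to favorable heteroskedasticity. The efficiently weighted estimator of CCL uses outcomes to estimate a variance function and is outside the class (2).

## 4 Conclusion

In the linear model studied here, the asymptotic worst-case cost of keeping the outcome out of the first stage is a factor of $3^{1/3}$ in sample size. Equivalently, no method can save more than about 31% of the data needed by the best blind instrument, and a residual-adjusted first stage sometimes saves nearly that much.

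## Appendix A: Technical lemmas and proofs

**Lemma 5.** *Under Assumption 1, suppose an estimator attains $V_N$ with $N$ observations. For large $N$ there is a bounded function $g(w;x_1,\dots,x_{N-1})$, symmetric in the $x_i$ and free of $P$, that satisfies (4) for all $P\in\mathcal F_N$. If $n'/N$ tends to a limit above one and $\hat\upsilon=\mathbb U_{n'}g$, then $\int\hat\upsilon\,dP_W\to0$ and $\int\hat\upsilon\mu\,dP_W\to1$ in mean square, uniformly over $\mathcal F_N$.*

*Proof.* By a diagonal argument, choose $L_N\to\infty$ such that $L_NV_N\to0$ and (1) holds with $L=L_N$. Put $b=\frac12\sqrt{L_NV_N}$ and $\sigma=1/(1+2b)$.

*Step 1: a family of outcomes.* For $\theta=(\theta_0,\theta_1)\in[-b,b]^2$, let $\ell_\theta(d)=\theta_0+\theta_1d$. Let $P_w$ be the law of $D$ given $W=w$. Define a law $Q_\theta$ for $(W,D,e)$ by drawing $W\sim P_W$ and then, given $W=w$, drawing $(D,e)$ from
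$$
(P_w-b\nu)\otimes\delta_0+b\nu\otimes\sum_{e=\pm1}\frac{1+e\,\ell_\theta(\mu(w))/\sqrt b}{2}\,\delta_e .
$$
For small $b$ this is a probability law, and its first stage is $P$.

Set $Y=\sigma e/\sqrt b$ and $U=Y-\sigma\ell_\theta(D)$. Then $\mathbb E[U\mid W]=0$ and $\mathbb E[Y^2\mid W]=\sigma^2$, so $\mathbb E[U^2\mid W]\le\sigma^2(1+2b)^2=1$. Also
$$
|\mathbb E[Y\mid W=w,D=d]|=\sigma|\ell_\theta(\mu(w))|\,\frac{d\nu}{dP_w}(d)\le2b/\lambda .
$$
The endogeneity is therefore at most $4b/\lambda$. For large $N$ the model belongs to $\mathcal Q_\rho(P)$, with $\tau=\sigma\theta_1$.

Clip $\hat\tau/\sigma$ to $[-b,b]$, setting it to zero if undefined, and average over its internal randomness and over permutations of the sample. This gives a bounded symmetric function $f$ of $(W_i,D_i,e_i)_{i\le N}$. By (1) and Jensen's inequality, for all $\theta$ and $P$,
$$
\mathbb E_{Q_\theta}(f-\theta_1)^2\le\bar V=(1+o(1))V_N,\qquad \bar V/b^2\to0. \tag{5}
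$$

*Step 2: removing the outcome.* For a function $\phi(w,d,e)$, let $\phi_0=\phi(\cdot,\cdot,0)$ and $\phi_\pm=\{\phi(\cdot,\cdot,1)\pm\phi(\cdot,\cdot,-1)\}/2$. Define
$$
\Gamma\phi(w)=\sqrt b\int\phi_-(w,\cdot)\,d\nu,
$$
$$
A_\theta\phi(w,d)=\phi_0(w,d)+b\int(\phi_+-\phi_0)(w,\cdot)\,d\nu+\ell_\theta(d)\,\Gamma\phi(w).
$$
Neither operator involves $P$. They satisfy $A_\theta1=1$, $\Gamma1=0$ and $\mathbb E_PA_\theta\phi=\mathbb E_{Q_\theta}\phi$.

Let $y_0=\|\phi_0\|_P$ and $y_\pm=\sqrt b\,\|\phi_\pm\|_{P_W\otimes\nu}$, all norms being $L^2$ norms. Assumption 1 gives
$$
\|\phi\|_{Q_\theta}^2\ge(1-b/\lambda)y_0^2+(1-2\sqrt b)(y_+^2+y_-^2),
$$
$$
\|\Gamma\phi\|_{P_W}\le y_-,\qquad \|A_\theta\phi\|_P\le(1+b/\sqrt\lambda)y_0+\sqrt b\,y_++2b\,y_- .
$$
Hence $A_\theta^*A_\theta+\Gamma^*\Gamma\le\kappa$ on $L^2(Q_\theta)$, where $\kappa=1+C\sqrt b$ and $C$ depends only on $\lambda$.

Take the $k$-th tensor power of this inequality and drop the positive terms with two or more factors $\Gamma^*\Gamma$. For every symmetric $\phi\in L^2(Q_\theta^k)$,
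$$
\|A_\theta^{\otimes k}\phi\|^2+k\,\|(\Gamma\otimes A_\theta^{\otimes(k-1)})\phi\|^2\le\kappa^k\|\phi\|^2. \tag{6}
$$

*Step 3: the kernel.* Define
$$
\Phi_\theta=A_\theta^{\otimes N}f,\qquad g_\theta=N(\Gamma\otimes A_\theta^{\otimes(N-1)})f,
$$
and let $g$ be the uniform average of $g_\theta$ over $[-b,b]^2$.

Let $f_k$ be the Hoeffding components of $f$ under $Q_\theta$. The operator $A_\theta$ preserves constants and means, and $\Gamma$ annihilates constants. So, under $P$, the degree-$k$ component of $\Phi_\theta$ is $A_\theta^{\otimes k}f_k$, and the degree-$(k-1)$ component of $g_\theta$ is $N(\Gamma\otimes A_\theta^{\otimes(k-1)})f_k$.

Since $N\binom{N-1}{k-1}=k\binom Nk$, inequality (6) gives $\mathcal E_{k-1}(g_\theta)\le N\kappa^k\mathcal E_k(f)$. Summing over $k\ge1$ with (5) proves (4) for $g_\theta$, and convexity proves it for $g$. In the same way,
$$
\sum_k\kappa^{-k}\mathcal E_k(\Phi_\theta-\theta_1)\le\bar V. \tag{7}
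$$

*Step 4: relevance.* Fix $j\in\{0,1\}$, and let $d^j$ stand for $1$ or $d$. The derivative of $A_\theta$ in $\theta_j$ is $d^j\Gamma$. The average of $\partial\Phi_\theta/\partial\theta_j$ over the square is therefore
$$
F(x_1,\dots,x_N)=\frac1N\sum_{i=1}^Nd_i^j\,g(w_i;x_{-i}).
$$
By the fundamental theorem of calculus, $2b(F-j)$ is the difference between the averages of $\Phi_\theta-\theta_1$ over two opposite sides of the square. Since $\kappa N/n'<1$ eventually, (3) and (7) give
$$
\mathbb E(\mathbb U_{n'}F-j)^2\le\bar V/b^2\to0 .
$$

Let $\psi(x_{-i})=\int d^jg(w;x_{-i})\,dP(w,d)$ and $F^\circ=F-\mathbb U_N\psi$. Then $F^\circ$ has mean zero. Its degree-$k$ component is $N^{-1}$ times a sum of $k$ terms, each of which is $d_i^jg_{k-1}(w_i;\cdot)$ centered in $x_i$. Each term has second moment at most $\mathbb E\|g_{k-1}\|^2$. Thus $\mathcal E_k(F^\circ)\le(k/N)\mathcal E_{k-1}(g)$, and by (3) and (4),
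$$
\mathbb E(\mathbb U_{n'}F^\circ)^2\le\bar V\sup_kk(\kappa N/n')^k=O(\bar V)\to0 .
$$
Finally, $\int d^j\hat\upsilon(w)\,dP=\mathbb U_{n'}\psi=\mathbb U_{n'}F-\mathbb U_{n'}F^\circ$, which tends to $j$ in mean square. ∎

In the remaining proofs, $\Sigma_w(Z)$ is the sum of a variable $Z$ over the observations in cell $w$.

**Proof of Theorem 2(a).** We argue along an arbitrary sequence of models. Fix $\delta\in(0,1/2)$. Take a pilot sample and a main sample whose sizes are independent Poisson variables with means $\delta N$ and $(1-2\delta)N$. Their total exceeds $N$ with probability tending to zero, which does not affect (1).

In either sample the cells are independent. The sums $\Sigma_w(Z)$ have means $m_*\mathbb E[Z\mid w]$ and covariances $m_*\mathbb E[ZZ'\mid w]$, where $m_*$ is $\delta m$ or $(1-2\delta)m$. Let $\hat\alpha$ be the pilot mean of $Y$. Because $|\tau|\le1$ and $|\mathbb ED|\le N^{-1/2}$, we have $\hat\alpha-\alpha=O_p(N^{-1/2})$.

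*Step 1: a general label.* Let $\tilde B$ be a nonrandom function of one observation such that $\mathbb E[\tilde B\mid w]=s\xi_w+o(s)$ and $b_w=\mathbb E[\tilde B^2\mid w]=O(1)$, uniformly in $w$. Define
$$
H_w=\prod_{w'\sim w}\Sigma_{w'}(\tilde B),\qquad
\hat\tau(\tilde B)=\frac{\sum_wH_w\Sigma_w(Y-\hat\alpha)}{\sum_wH_w\Sigma_w(D)},\qquad G=rJm_*^rts^{r-1}.
$$
Since $ms^2\to0$, we have $\mathbb E\Sigma_w(\tilde B)^2=m_*(b_w+o(1))$. The denominator has mean $G(1+o(1))$ and variance $O(Jm^r)=O(G^2/I)$.

The sum $\sum_wH_w\Sigma_w(1)$ has mean $O(G/t)$ and variance $O(Jm^{r+1})=o(G^2/t^2)$. The error in $\hat\alpha$ therefore contributes $O_p(1/(t\sqrt N))=o_p(I^{-1/2})$ to $\hat\tau(\tilde B)$.

The remaining term $\sum_wH_w\Sigma_w(U)$ has mean zero. Put $\sigma_w^2=\mathbb E[U^2\mid w]$ and $\gamma_w=\mathbb E[U\tilde B\mid w]$. One group contributes variance
$$
m_*^r\Big\{\sum_w\sigma_w^2\prod_{w'\ne w}b_{w'}+\sum_{w\ne w'}\gamma_w\gamma_{w'}\prod_{w''\ne w,w'}b_{w''}+o(1)\Big\}, \tag{8}
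$$
where all indices range over that group. Consequently
$$
\hat\tau(\tilde B)-\tau=G^{-1}\sum_wH_w\Sigma_w(U)+o_p(I^{-1/2})=O_p(I^{-1/2}). \tag{9}
$$

*Step 2: adjusting the label.* On the pilot sample compute $\tilde\tau=\hat\tau(B)$, which is consistent by (9). Let $\tilde U=Y-\hat\alpha-\tilde\tau D$. Estimate $\phi_w=\mathbb E[UB\mid w]\in[-1,1]$ by $\hat\phi_w=\Sigma_w(B\tilde U)/(\delta m)$, again on the pilot. Since $J/m\to0$, Chebyshev's inequality and a union bound, applied to $\Sigma_w(BU)$ and $\Sigma_w(1)$, give $\max_w|\hat\phi_w-\phi_w|=o_p(1)$.

The final estimator is $\hat\tau(\tilde B)$ on the main sample, with $\tilde B=B-\hat\phi_W\tilde U$. Given the pilot,
$$
\mathbb E[\tilde U\mid w]=\alpha-\hat\alpha+(\tau-\tilde\tau)\mu(w)=o_p(s).
$$
On pilot events of probability tending to one, Step 1 therefore applies conditionally, with
$$
b_w=1-2\phi_w^2+\phi_w^2\sigma_w^2+o(1)\le1-\phi_w^2+o(1),\qquad \gamma_w=\phi_w(1-\sigma_w^2)+o(1). \tag{10}
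$$

Up to $o(1)$ terms, the first sum in (8) is at most $\sum_w\sigma_w^2$, and
$$
2|\gamma_w\gamma_{w'}|\le(1-\sigma_w^2)\phi_{w'}^2+(1-\sigma_{w'}^2)\phi_w^2 .
$$
The second sum is thus at most
$$
\sum_w(1-\sigma_w^2)\sum_{w'\ne w}\phi_{w'}^2\prod_{w''\ne w,w'}(1-\phi_{w''}^2)\le\sum_w(1-\sigma_w^2),
$$
because the inner sum is the probability of exactly one success in independent trials.

So (8) is at most $m_*^r(r+o(1))$. The leading term of (9) then has variance at most $(1+o(1))(1-2\delta)^{-r}/I$. Take $\delta$ small. ∎

**Proof of Theorem 2(b).** Write (2) as $\sum_ia_iY_i$, where $\sum_ia_i=0$ and $\sum_ia_iD_i=1$. By (1), the estimator is undefined with probability tending to zero, and we set $a=0$ on that event. Otherwise $\hat\tau-\tau=\sum_ia_iU_i$. The vector $a$ is measurable with respect to the $\sigma$-field $\mathcal D$ generated by $(W_i,D_i)_{i\le n}$ and the randomization.

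Put $I_c=c^rI$ and $\Omega=s^2I_c/(rt^2)=J(c\eta)^r$. Let $\pi_j$ be the product of the signs in group $j$. For $w$ in that group,
$$
\xi_w\pi_j=\chi_w,\qquad \chi_w\pi_j=\xi_w . \tag{11}
$$

Under $\mathbb P_0$, draw $\xi$ uniformly and then draw the data. For a fixed real $h$, define $\mathbb P_h$ by multiplying the prior by $\prod_j(1+\beta\pi_j)$, where $\beta=h/\sqrt\Omega\to0$. Groups remain independent, both under the prior and given $\mathcal D$.

By (11), each $\chi_w$ has prior mean zero. Hence the mean of $D$ under $P_\xi$ is $O_p(t/\sqrt J)=o_p(N^{-1/2})$, and $P_\xi\in\mathcal F_N$ with probability tending to one. The risk bound (1) therefore holds under every $\mathbb P_h$. We apply it to three error laws, none of which changes the joint law of $\xi$ and $\mathcal D$.

*Step 1: two constraints.* Taking $U$ to be an independent standard normal gives $\|a\|=O_p(I^{-1/2})$. Taking $U=\rho(D-\mu(W))$ gives $\sum_ia_i\mu(W_i)=1+o_p(1)$. The cell counts satisfy $n_w=cm(1+o_p(1))$ uniformly. With $a_w=\sum_{i:W_i=w}a_i$, it follows that under every $\mathbb P_h$,
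$$
\sum_wa_w^2=O_p(m/I),\qquad t\sum_wa_w\chi_w=1+o_p(1). \tag{12}
$$

*Step 2: posterior means.* Let $\hat\xi_w,\hat\chi_w,\hat\pi_j$ be the conditional means given $\mathcal D$ under $\mathbb P_0$. We claim that under every $\mathbb P_h$,
$$
\begin{gathered}
t^2\sum_i\hat\chi_{W_i}^2=I_c(1+o_p(1)),\qquad \sum_j\hat\pi_j^2=\Omega(1+o_p(1)),\\
\max_w|\hat\xi_w|=O_p(\sqrt\eta\log J),\qquad \max_j|\hat\pi_j|=O_p(\eta^{r/2}\log^rJ).
\end{gathered} \tag{13}
$$

By Hoeffding's inequality, all $|\Sigma_w(B)|$ and $|\Sigma_w(D)|$ are at most $\sqrt m\log J$ with probability tending to one. Work on that event and put $z_w=s\Sigma_w(B)$. The likelihood of an observation in cell $w$ is proportional to
$$
(1+s\xi_wB)\Big(1+\frac{2t\chi_wD}{1+s\xi_w}\Big).
$$
Within a cell, the logarithms of the second factors sum to $O(t|\Sigma_w(D)|+t^2n_w)=o(\eta^{r/2})$.

The first factors alone would make the signs independent a posteriori, with means $\tanh(\Sigma_w(B)\operatorname{artanh}s)=z_w\{1+O(\eta\log^2J)\}$. Hence, uniformly over nonempty subsets $C$ of a group,
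$$
\mathbb E_0\Big[\prod_{w\in C}\xi_w\,\Big|\,\mathcal D\Big]=\prod_{w\in C}z_w+o(\eta^{|C|/2}).
$$
Given $\xi$ and the $W_i$, the $z_w$ are independent, with second moments $c\eta(1+o(1))$ and fourth moments $O(\eta^2)$. Chebyshev's inequality across groups now gives (13).

*Step 3: the experiment indexed by $h$.* On $\mathcal D$, the likelihood ratio of $\mathbb P_h$ to $\mathbb P_0$ is $\prod_j(1+\beta\hat\pi_j)$. Under $\mathbb P_0$ and given the $W_i$, the variables $\hat\pi_j/\sqrt\Omega$ are independent and centered. They are bounded by $\Omega^{-1/2}\to0$, and their squares sum to $1+o_p(1)$. By the martingale central limit theorem (McLeish, 1974), their sum $\Delta$ is asymptotically standard normal. The log likelihood ratio is thus $h\Delta-h^2/2+o_p(1)$.

This expansion has two standard consequences. First, $\mathbb P_h$ is contiguous to $\mathbb P_0$ on $\mathcal D$. Second, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) applies. It states that, for any $\mathcal D$-measurable $\hat h$ and any bounded continuous loss $\ell\ge0$ that is a nondecreasing function of the absolute error,
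$$
\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_N\ \max_{h\in F}\mathbb E_h\,\ell(\hat h-h)\ge\mathbb E\,\ell(Z),\qquad Z\sim\mathcal N(0,1). \tag{14}
$$

*Step 4: the weights cannot be small.* Under $\mathbb P_0$, the variance of $t\sum_wa_w\chi_w$ given $\mathcal D$ is $O(t^2\sum_wa_w^2)=o_p(1)$. So (12) implies $t\sum_ia_i\hat\chi_{W_i}=1+o_p(1)$. Cauchy–Schwarz and (13) yield
$$
I_c\|a\|^2\ge1-o_p(1). \tag{15}
$$
By contiguity, (15) holds under every $\mathbb P_h$.

*Step 5: the estimator must estimate $h$.* Now take
$$
U=\rho(B-s\xi_W)+\sqrt{1-\rho^2}\,\varepsilon,
$$
with $\varepsilon$ an independent standard normal. This law is in $\mathcal Q_\rho(P_\xi)$. Bayes' rule and (11) give, for $w$ in group $j$,
$$
\mathbb E_h[\xi_w-\beta\chi_w\mid\mathcal D]=\hat\xi_w\,\frac{1-\beta^2}{1+\beta\hat\pi_j}.
$$

Consider $s\sum_wa_w(\xi_w-\beta\chi_w-\hat\xi_w)$. Its variance given $\mathcal D$ is $O(s^2\sum_wa_w^2)=O_p(\eta/I)$. By (12), (13) and $\sqrt J\eta^r\to\infty$, its conditional mean is at most of order
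$$
s\Big(\sum_wa_w^2\Big)^{1/2}\sqrt J\,\max_w|\hat\xi_w|\,\big(\beta^2+|\beta|\max_j|\hat\pi_j|\big)=O_p\big(\eta\,(\log J)^{r+1}I^{-1/2}\big).
$$
The sum is therefore $o_p(I^{-1/2})$. Since $s\beta/t=h\sqrt{r/I_c}$, (12) gives
$$
s\sum_wa_w\xi_w=s\sum_wa_w\hat\xi_w+h\sqrt{r/I_c}+o_p(I^{-1/2}).
$$

Define the $\mathcal D$-measurable statistic $\hat h=\sqrt{I_c/r}\,\sum_ia_i(B_i-s\hat\xi_{W_i})$. We have shown that, under $\mathbb P_h$,
$$
\sqrt{I_c}\,(\hat\tau-\tau)=\rho\sqrt r\,(\hat h-h)+\sqrt{(1-\rho^2)I_c}\,\|a\|\,Z+o_p(1), \tag{16}
$$
where $Z$ is standard normal and independent of $\mathcal D$.

*Step 6: truncation.* For any $R\ge1$ and $\epsilon>0$ there is an $L$ such that, for all real $y,y'$,
$$
\mathbb E\min\{(y+y'Z)^2,L\}\ge\min\{y^2,R\}+\min\{y'^2,R\}-\epsilon .
$$
For large $|y|+|y'|$ this holds because $|y+y'Z|\ge|y|+|y'|$ with probability at least $\Pr(Z\ge1)$. On the remaining compact set, the left side converges uniformly to $y^2+y'^2$ as $L\to\infty$.

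Combining this inequality with (1), (15) and (16), we obtain for every $h$
$$
vc^r\ge\limsup_N\mathbb E_h\min\{\rho^2r(\hat h-h)^2,R\}+1-\rho^2-\epsilon .
$$
Apply (14), and let $R\to\infty$ and $\epsilon\to0$. This gives $vc^r\ge\rho^2r+1-\rho^2$. ∎

**Proof of Theorem 2(c).** Work under $\mathbb P_0$. Let $\mathcal D_l$ be generated by all the $W_i$, the $D_i$ outside fold $S_l$, and the randomization. Put $\hat\chi_w^{(l)}=\mathbb E_0[\chi_w\mid\mathcal D_l]$. Step 2 above, applied to a training sample of size $qn$, gives
$$
t^2\sum_l\sum_{i\in S_l}\big(\hat\chi^{(l)}_{W_i}\big)^2=q^{r-1}I_c(1+o_p(1)).
$$

Given $\mathcal D_l$, the vector $\big(t\chi_{W_i}-t\hat\chi_{W_i}^{(l)}\big)_{i\in S_l}$ is centered, and its covariance has operator norm at most $rt^2\max_wn_w=o_p(1)$. The vector $(a_i)_{i\in S_l}$ lies in the span of the constant vector and $(\hat\upsilon^{(l)}(W_i))_{i\in S_l}$. That span is $\mathcal D_l$-measurable and has dimension at most two. The inner product of the two vectors is therefore $o_p(\|a\|)=o_p(1)$.

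With (12), this shows $t\sum_l\sum_{i\in S_l}a_i\hat\chi_{W_i}^{(l)}=1+o_p(1)$. Cauchy–Schwarz gives $I_c\|a\|^2\ge q^{1-r}-o_p(1)$. Taking $U$ to be an independent standard normal in (1), and letting $L\to\infty$, yields $vc^r\ge q^{1-r}$. ∎

**Proof of Theorem 4.** Set $r=2$, $B=D$, $t=s$ and $\chi_w=\xi_w$, and treat each judge as a group. Then $I=Nt^2\eta^{r-1}$ as before.

*Part (a).* Replace $H_w\Sigma_w(Z)$ throughout the proof of Theorem 2(a) by the sum of $Z_i\tilde B_{i'}$ over ordered pairs of distinct cases of judge $w$. Under Poisson sampling, with moments taken given $W=w$, this sum has mean $m_*^2\,\mathbb EZ\,\mathbb E\tilde B$ and variance
$$
m_*^2\{\mathbb EZ^2\,\mathbb E\tilde B^2+(\mathbb E[Z\tilde B])^2\}+m_*^3\,\mathbb E\big[(Z\,\mathbb E\tilde B+\tilde B\,\mathbb EZ)^2\big].
$$
Let $G=Jm_*^2s^2$ and sum over judges. For $Z=D$, the mean is $G(1+o(1))$ and the variance is $O(Jm^2)$. For $Z=1$, the mean is $O(G/t)$ and the variance is $O(Jm^3)$. For $Z=U$, the mean is zero and judge $w$ contributes variance $m_*^2\{\sigma_w^2b_w+\gamma_w^2+o(1)\}$.

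Thus (9) holds, and the pilot step gives (10) unchanged. By (10),
$$
\sigma_w^2b_w+\gamma_w^2\le\sigma_w^2+(1-\sigma_w^2)^2+o(1)\le1+o(1).
$$
The leading variance is again at most $(1+o(1))(1-2\delta)^{-2}/I$.

*Part (b).* Under $\mathbb P_0$, let the $\xi_w$ be independent and equal to $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Put $\pi_w=\xi_w^2-1\in\{\pm1\}$. Then $\xi_w$ and $\pi_w$ are centered and (11) holds. Now $\Omega=s^2I_c/(rt^2)=J(c\eta)^2/2$. Define $\mathbb P_h$ as before. Since $\beta=O(J^{-3/8})$, both restrictions defining $\mathcal F_N$ hold with probability tending to one.

Only the verification of (13) changes. On the event used in Step 2, the likelihood for judge $w$ is proportional to
$$
\exp\Big\{\Sigma_w(D)\operatorname{artanh}(s\xi_w)+\frac{n_w}2\log(1-s^2\xi_w^2)\Big\}=1+z_w\xi_w+\tfrac12(z_w^2-c\eta)\xi_w^2+o(\eta),
$$
uniformly in $w$. Hence $\hat\xi_w=\hat\chi_w=z_w+o(\sqrt\eta)$ and $\hat\pi_w=\frac12(z_w^2-c\eta)+o(\eta)$.

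Given $\xi$ and the $W_i$, the variables $z_w/\sqrt{c\eta}$ are independent, and their first eight moments converge uniformly to those of a standard normal. Chebyshev's inequality gives (13). Steps 1 and 3–6 use only (11), (13), the boundedness of $\xi$, independence across groups, $mt^2\le ms^2=\eta$, and $\Omega\asymp J\eta^r$. They therefore apply unchanged. ∎
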